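# Beyond $2/\beta$: A Limit Theorem for SGD on Interpolation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smooth interpolation problems with $\kappa$-growth, $\kappa>2$, can be minimized at the rate $\tilde O(n^{-\kappa/(\kappa-2)})$ [7]. However, the central limit theory used to describe and tune stochastic gradient descent (SGD) does not cover them, because the gradient noise vanishes at the minimizer and the Hessian can vanish too. In this work, we develop a replacement. Under a regularity condition on the gradients, which we verify for a family of separable classification problems, we prove that the error of constant step size SGD, multiplied by $n^{1/(\kappa-2)}$, converges in distribution, and we characterize the limit. One number, the *stability index* of the step size, determines which moments of the limit are finite, the exponent of the expected loss, and whether the iterates converge. For $\beta$-smooth losses, every step size below $\kappa/\beta$, rather than the classical $2/\beta$, attains the optimal rate in expectation, and this threshold is sharp. For isotropic classification in high dimension, the best step size is $\kappa/(2\beta)$. For still larger step sizes there is a phase in which the loss almost surely spikes infinitely often, while SGD continues to converge in distribution at the optimal rate.

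## 1. Introduction

We ask exactly how SGD behaves when it is run on independent samples to solve

$$\begin{aligned}&\text{minimize } f(x)=\mathbb E[F(x;S)]\\&\text{subject to } x\in\mathcal X.\end{aligned}\tag{1}$$

Each loss $F(\cdot;s):\mathbb R^d\to\mathbb R_+$ is convex and $\beta$-smooth, and $d\ge2$. The domain $\mathcal X$ is compact and convex, with a minimizer $x^\star$ in its interior. Our subject is the following class.

**Definition 1 (Interpolation with $\kappa$-growth)** *Problem (1) interpolates if $F(x^\star;S)=0$ almost surely. It has $\kappa$-growth if, in addition, $f(x)\ge c\|x-x^\star\|^\kappa$ on $\mathcal X$ for some $c>0$.*

Cheng and Duchi [7] give a method with error $\tilde O(n^{-\kappa/(\kappa-2)})$ on these problems when $\kappa>2$. Their motivating example is separable classification, where $\kappa$ reflects how the data thin out near the margin. An upper bound does not tell us the distribution of the error, which step size is best, or where the method breaks down. For noisy, strongly convex problems, central limit theorems answer such questions [9, 11, 18]. Here a different theory is needed. Near $x^\star$, almost every sample has gradient exactly zero, and the rare remaining samples move the iterate by a constant fraction of its distance to $x^\star$. These moves do not average out.

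We now formalize this picture. From here on, we translate and rescale so that $x^\star=0$ and $\beta=1$. By cocoercivity, $F'(x;S)$ then lies in the closure of the open ball
$$\mathcal B(x):=\{v:\|v\|^2<\langle v,x\rangle\}.$$

**Definition 2 (Regular problem)** *An interpolation problem is regular of order $\alpha>0$ if there is a function $q(x,v)$, defined for $x\neq0$, with the following properties.*

1. *The function $q$ is continuous and positive on $\{(x,v):v\in\mathcal B(x)\}$ and vanishes elsewhere. It satisfies $q(rx,rv)=r^{\alpha-d}q(x,v)$ for $r>0$, and $\Lambda(x):=\int q(x,v)\,dv$ is finite and continuous.*
2. *For $x\in\mathcal X\setminus\{0\}$, the law of $F'(x;S)$, apart from an atom at $0$, has density $w(x,v)q(x,v)$. The factor $w$ is bounded above and away from zero, and $\sup_{v\in\mathcal B(x)}|w(x,v)-1|\to0$ as $x\to0$.*
3. *For some $\sigma_1>0$, we have $\int_{\|v-u\|\le\varepsilon}q(u,v)\,dv\asymp\varepsilon^{\sigma_1}$, uniformly over unit vectors $u$ and $\varepsilon\le1$.*

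In words, the gradient at $x$ is nonzero with probability about $\Lambda(x)\asymp\|x\|^\alpha$, and the rescaled nonzero gradients have a limiting density. Positivity of $q$ is the analogue of a nonsingular noise covariance. We use the third condition only when the step size is exactly $1/\beta$. Example 1 verifies all three.

Set $\kappa:=\alpha+2$ and $\bar f(x):=\frac1\kappa\int\langle v,x\rangle q(x,v)\,dv$. This function is positive and homogeneous of degree $\kappa$. Integrating $f'$ along rays, and using the standard bound $\|F'\|^2\le2F$, gives
$$f(x)\asymp\|x\|^\kappa\ \text{ on }\mathcal X,\qquad \lim_{x\to0}\frac{f(x)}{\bar f(x)}=1,\qquad \int\|v\|^2q(x,v)\,dv\le2\bar f(x).\tag{2}$$
Thus regular problems have $\kappa$-growth.

### 1.1. Our contributions

We prove the following for SGD with a constant step size on regular problems.

1. **A limit law.** Each step size has a stability index $\theta$. If $\theta>-\alpha$ and $\theta\neq0$, then $n^{1/(\kappa-2)}(x_n-x^\star)$ converges in distribution to a limit that does not depend on the initial point. Its moment of order $p>0$ is finite exactly when $p<\alpha+\theta$.

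2. **A phase diagram.** For every step size below $\kappa/\beta$, we have $\mathbb Ef(x_n)\sim Cn^{-\kappa/(\kappa-2)}$. For the squared hinge loss, this fails at every larger step size, in every dimension. We find the exponent of $\mathbb Ef(x_n)$ in the slower phases. We also locate the two distinct points where almost sure convergence and convergence in probability are lost.

3. **The best step size.** For isotropic classification, we compute how $C$ depends on the step size as $d\to\infty$. The optimum is $\kappa/(2\beta)$, which exceeds $2/\beta$ once $\kappa>4$.

These results are asymptotic in $n$ and require Definition 2, which is stronger than growth alone. We leave the critical cases $\theta=0$ and $\theta=-\alpha$ open.

### 1.2. Related Work

Most analyses of interpolation give upper bounds for step sizes below $2/\beta$. Examples include linear convergence for strongly convex problems [17], the rates of [7], and recent high probability bounds [12]. The closest algorithmic results concern recursive estimation from measurements with bounded noise [20], for which Powell [19] proves an $O(n^{-2})$ mean squared error. This corresponds to $\kappa=3$ and step size $1/\beta$. Batch estimators in such nonregular models have limits driven by Poisson processes [8, 22]. We know of no earlier limit law for SGD in this setting.

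Non-Gaussian limits of SGD are known under infinite-variance noise [4], and heavy tails are known for its stationary distribution on noisy problems [13]. Our gradients are bounded, and our iterates approach a point. Chemnitz and Engel [6] characterize the stability of interpolating minima through the Lyapunov exponent of the linearized dynamics. Here the linearization is the identity map. Our index $\theta$ is a nonlinear counterpart of Kesten's exponent [14], defined through moment Lyapunov exponents [1].

The nearest probabilistic work concerns self-similar Markov processes, with $1/\|x_n\|$ playing the role of the process. It includes entrance laws in one [3] and several [16] dimensions, recurrent extensions [21], and scaling limits of integer-valued chains [2]. Our phases and our moment identity (9) have one-dimensional precedents there. SGD is multidimensional and only asymptotically self-similar, and it can leave and re-enter the scaling region, so we give a direct proof. One step adapts the Erdős–Feller–Pollard proof of the renewal theorem [10]. The mechanism behind the spiking phase is that of trap models [5].

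**Notation** Norms are Euclidean, $B_r$ is the closed ball of radius $r$ about $0$, and $\mathbb R^d_*:=\mathbb R^d\setminus\{0\}$. A function $U$ is *$p$-homogeneous* if it is continuous on $\mathbb R^d_*$ and $U(rx)=r^pU(x)$ for $r>0$. We write $C_c$ for the continuous functions with compact support in $\mathbb R^d_*$. For a measure $\mu$ and a kernel $K$, we write $\mu(g)=\int g\,d\mu$, $Kg(x)=\int g(y)K(x,dy)$ and $\mu K=\int K(x,\cdot)\,\mu(dx)$. The measure with density $g$ with respect to $\mu$ is $g\mu$. Constants $c,C>0$ may change from line to line and never depend on $n$.

## 2. Finding the Limit Law

This section presents our limit theorem for Algorithm 1, which is SGD with step size $\omega/\beta$.

> **Algorithm 1:** Constant step size SGD
>
> **Data:** loss $F$; domain $\mathcal X$; initial point $x_0\in\mathcal X\setminus\{x^\star\}$; multiplier $\omega>0$; number of samples $n$
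>
> **Result:** last iterate $x_n$
>
> **for** $i\leftarrow0$ **to** $n-1$ **do** $\ x_{i+1}\leftarrow\Pi_{\mathcal X}\big(x_i-\frac\omega\beta F'(x_i;S_i)\big)$
>
> **return** $x_n$

The idea is to separate where SGD moves from how long it waits. Near the minimizer, it waits at $x$ for about $1/\Lambda(x)$ steps. The points it visits approximately follow the *tangent chain*
$$Z_{j+1}=Z_j-\omega v_j,\qquad v_j\text{ drawn from the density } q(Z_j,\cdot)/\Lambda(Z_j).$$
Let $K$ be the transition kernel of this chain on $\mathbb R^d_*$. It commutes with dilations. We measure its stability by
$$\rho(p):=\lim_{j\to\infty}\big(\mathbb E\|Z_j\|^p\big)^{1/j}.$$
Negative values of $p$ matter too, since they detect rare approaches to the minimizer. Set $\sigma:=d$ if $\omega\ne1$ and $\sigma:=\sigma_1$ if $\omega=1$. Section A.1.1 proves the following lemma.

**Lemma 3** *For every $p>-\sigma$, the limit $\rho(p)$ exists and does not depend on $Z_0$, and there is a positive $p$-homogeneous function $V_p$ with $KV_p=\rho(p)V_p$. There is a unique $\theta\in(-\sigma,\infty]$, the* stability index, *such that $p^{-1}\log\rho(p)$ has the sign of $p-\theta$ for all such $p\ne0$. Moreover:*

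1. *$\theta=\infty$ if and only if $\omega\le2$.*
2. *$\theta>2$ whenever $\omega<\kappa$.*
3. *If $\|F'\|^2=2F$ identically, then $\theta-2$ has the sign of $\kappa-\omega$.*

The threshold $\kappa$ has a short explanation. One step decreases $\|x\|^2$, on average, by at least $2\omega(\langle f'(x),x\rangle-\omega f(x))$. For a $\kappa$-homogeneous objective, Euler's identity gives $\langle f'(x),x\rangle=\kappa f(x)$.

We can now state the limit theorem, which we prove in Appendix A.

**Theorem 4** *Run Algorithm 1 on a regular problem, and suppose that $\theta>-\alpha$ and $\theta\ne0$. Then*
$$n^{1/(\kappa-2)}(x_n-x^\star)\ \xrightarrow{\ d\ }\ Y,$$
*where $Y\ne0$ almost surely and the law of $Y$ depends only on $q$ and $\omega$. If $\mathsf e$ is an independent standard exponential variable, the law of $\mathsf e^{-1/\alpha}Y$ is the unique probability measure $\mu$ on $\mathbb R^d_*$ satisfying*
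$$(1+\Lambda)\mu=(\Lambda\mu)K.\tag{3}$$
*For $p>0$, we have $\mathbb E\|Y\|^p<\infty$ if and only if $p<\alpha+\theta$. In that case the $p$th moments converge as well.*

In particular, the limit is heavy-tailed whenever $\omega>2$, although the gradients and the domain are bounded.

The theorem also covers $-\alpha<\theta<0$, where the minimizer repels the tangent chain. Intuitively, an excursion then comes within distance $r$ of the minimizer with probability about $r^{|\theta|}$. When it does, it stays for about $r^{-\alpha}$ steps. Since $|\theta|<\alpha$, these rare visits take up almost all of the time.

## 3. Choosing the Step Size

We next describe what the stability index means for the loss. We begin with a $d$-dimensional relative of the classification example in [7].

**Example 1 (Separable classification with shifted data)** *Let $F(x;(a,b))=\frac12(\langle a,x\rangle-b)_+^2$ with $\|a\|=1$, and suppose the margin $\xi:=b-\langle a,x^\star\rangle$ is nonnegative. Assume that for $\xi\le\operatorname{diam}(\mathcal X)$, the pair $(a,\xi)$ has density $\xi^\eta\varphi(a,\xi)$ with respect to surface measure times length. Here $\eta>-1$, and $\varphi$ is continuous and positive up to and including $\xi=0$. For instance, labels $\operatorname{sign}(\langle z,x^\star\rangle-t)$, with $z$ uniform on the sphere and $t$ independent and uniform on a long interval, give $\eta=0$.*

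*Take $x^\star=0$. A nonzero gradient $v=(\langle a,x\rangle-\xi)a$ determines $a=v/\|v\|$ and $\xi=\langle a,x\rangle-\|v\|$, and $\xi>0$ exactly when $v\in\mathcal B(x)$. Polar coordinates give the first two conditions of Definition 2, with $\alpha=\eta+1$ and*
$$q(x,v)=\frac{\varphi(a,0)\,\xi^\eta}{\|v\|^{d-1}},\qquad w(x,v)=\frac{\varphi(a,\xi)}{\varphi(a,0)},\qquad \Lambda(x)=\frac1\alpha\int\varphi(a,0)\langle a,x\rangle_+^\alpha\,da.$$
*For a unit vector $x=u$, we have $\|u-v\|^2=1-\langle a,u\rangle^2+\xi^2$. This gives the third condition with $\sigma_1=d-1+\alpha$. The problem is therefore regular with $\kappa=\eta+3$, and it satisfies $\|F'\|^2=2F$.*

Our second theorem, proved in Appendix B, holds for all regular problems.

**Theorem 5** *Run Algorithm 1 on a regular problem.*

1. *If $\theta>2$, and in particular if $\omega<\kappa$, then*
$$n^{\kappa/(\kappa-2)}\,\mathbb Ef(x_n)\to C_\omega:=\mathbb E\bar f(Y)\in(0,\infty).$$
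2. *If $-\alpha<\theta\le2$ and $\theta\neq0$, then $n^{\kappa/(\kappa-2)}\mathbb Ef(x_n)\to\infty$ and $\mathbb Ef(x_n)=n^{-1-\theta/\alpha+o(1)}$.*
3. *If $\theta<-\alpha$, then $\liminf_n\frac1n\sum_{i<n}\mathbb Ef(x_i)>0$.*
4. *If $\theta>0$, then $x_n\to x^\star$ almost surely. If $\theta<0$, there is $c>0$ such that, almost surely, $f(x_n)\ge c$ for infinitely many $n$.*

The table collects Theorems 4 and 5. In Example 1, its first two rows are exactly $\omega\le2$ and $2<\omega<\kappa$, whatever $d$ and $\varphi$ are.

| Index | Sample paths | Limit of $n^{1/\alpha}(x_n-x^\star)$ | $\mathbb Ef(x_n)$ |
|---|---|---|---|
| $\theta=\infty$ | converge | all positive moments finite | $\sim C_\omega n^{-\kappa/(\kappa-2)}$ |
| $2<\theta<\infty$ | converge | heavy-tailed | $\sim C_\omega n^{-\kappa/(\kappa-2)}$ |
| $0<\theta\le2$ | converge | heavy-tailed | $n^{-1-\theta/\alpha+o(1)}$ |
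| $-\alpha<\theta<0$ | spike infinitely often | heavy-tailed | $n^{-1-\theta/\alpha+o(1)}$ |
| $\theta<-\alpha$ | spike infinitely often | none | does not tend to $0$ |

Since $\theta>-d$ always holds, the last row cannot occur when $\kappa\ge d+2$, however large the step size is. For isotropic data the index is explicit, as we show in Appendix C.

**Corollary 6** *In Example 1, suppose $\varphi(\cdot,0)$ is constant. Then*
$$\rho(p)=\mathbb E\big[(1-\omega AR(2-\omega R))^{p/2}\big],$$
*where $A\sim\mathrm{Beta}(\frac{\alpha+1}2,\frac{d-1}2)$ and $R\sim\mathrm{Beta}(1,\alpha)$ are independent. As $\omega$ varies, $\theta$ takes every nonzero value in $(-d,\infty)$. For fixed $\kappa$ and $\omega<\kappa$,*
$$\lim_{d\to\infty}\frac{C_\omega}{C_1}=\left(\frac{\kappa-1}{\omega(\kappa-\omega)}\right)^{\kappa/(\kappa-2)}.$$

All five phases therefore occur when $d>\alpha$. The limiting ratio is smallest at $\omega=\kappa/2$. With this choice, SGD asymptotically needs a fraction $4(\kappa-1)/\kappa^2$ of the samples required by the usual step size $1/\beta$.

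The theory also applies to the loss $\frac1\gamma(\langle a,x\rangle-b)_+^\gamma$ with the data of Example 1 and $\gamma>2$. Its growth exponent is $\kappa'=\alpha+\gamma$. The Polyak step size $F/\|F'\|^2$ on this loss produces exactly the iterates of Example 1 with $\omega=1/\gamma$. By Theorem 4, its expected loss is of order $n^{-\kappa'/(\kappa'-\gamma)}$, which is polynomially smaller than $n^{-\kappa'/(\kappa'-2)}$.

Finally, a standard two-point argument, given in Appendix D, justifies calling $n^{-\kappa/(\kappa-2)}$ the optimal rate at each regular problem.

**Proposition 7** *For each regular problem there is $c>0$ such that the following holds for all large $n$. There is a second $1$-smooth interpolation problem, with $\kappa$-growth and growth constant $c$, whose sampling distribution is within $1/(2n)$ of the first in total variation. Every estimator based on $n$ samples has loss at least $cn^{-\kappa/(\kappa-2)}$, with probability at least $1/4$, on one of the two problems.*

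## Appendix A. Proof of Theorem 4

We first bound the moments of the rescaled iterates. We then identify their limit at an exponentially distributed time, and finally pass to fixed times.

By Definition 2, $x_n\ne0$ almost surely. We write
$$Lg(x):=\mathbb E[g(x_1)\mid x_0=x]-g(x)=\int\big[g(\Pi_{\mathcal X}(x-\omega v))-g(x)\big]w(x,v)q(x,v)\,dv.$$

### A.1. Supporting Lemmas

**Lemma 8** *The tangent chain has the following properties.*

*(a) If $\|x\|\ge r$ and $\delta\le1$, then $K(x,B_{\delta r})\le C\delta^\sigma K(x,B_r)$.*

*(b) For $p>-\sigma$, the measure $\|y\|^pK(x,dy)$ is finite and depends continuously on $x\in\mathbb R^d_*$ in total variation.*

*(c) If $0<\|y\|<\|x\|$, then $y$ is in the support of $K^j(x,\cdot)$ for some $j$.*

**Proof** For (a), we may assume $\|x\|=1$ by scaling. If $\omega>1$, then $x/\omega\in\mathcal B(x)$, so $K(x,B_\varepsilon)\asymp\varepsilon^d$ uniformly over $\varepsilon\le1$ and unit $x$. If $\omega=1$, the third condition of Definition 2 gives $K(x,B_\varepsilon)\asymp\varepsilon^{\sigma_1}$. If $\omega<1$, then $\|Z_1\|\ge1-\omega$, so the left side vanishes unless $\delta\ge1-\omega$. Each case gives (a). Summing over dyadic shells also gives, for $p>-\sigma$,
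$$\int_{B_{\delta r}}\|y\|^pK(x,dy)\le C\delta^{\sigma+p}r^pK(x,B_r).\tag{4}$$

For (b), if $x'\to x$, then $q(x',\cdot)\to q(x,\cdot)$ almost everywhere and $\Lambda(x')\to\Lambda(x)$. By Scheffé's lemma, the convergence holds in $L^1$. Translation is continuous in $L^1$, which proves the case $p=0$. The general case follows from (4) and $\|Z_1\|\le(1+\omega)\|x\|$.

For (c), the transition density from $z$ to $z'$ is positive on the open set of pairs with $\|z-z'\|^2<\omega\langle z-z',z\rangle$. Since $d\ge2$, there is a smooth curve from $x$ to $y$ along which the norm has strictly negative derivative. For consecutive points of a uniform partition with mesh $\varepsilon$, the left side is $O(\varepsilon^2)$ and the right side is at least $c\varepsilon$. A fine enough partition therefore gives a path of positive density. □

**Lemma 9** *Let $p>-\sigma$.*

*(a) If $U$ is $p$-homogeneous, then $|LU(x)|\le C\|x\|^{p+\alpha}$ on $\mathcal X\setminus\{0\}$, and $LU=\Lambda\,(KU-U)+o(\|x\|^{p+\alpha})$ as $x\to0$.*

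*(b) If $p<\theta$ and $p\ne0$, there is a function $U_p\asymp\|x\|^p$ such that $\operatorname{sign}(p)\,LU_p(x)\le-c\|x\|^{p+\alpha}$ on all of $\mathcal X\setminus\{0\}$.*

*(c) For each $M$ there is $c_M>0$ such that the following holds for all large $\ell$. If $\|x_0\|\le M\ell^{-1/\alpha}$, $g\ge0$ and $0\le i\le2\ell$, then $\mathbb Eg(x_{j+i})\ge c_M\,\mathbb Eg(x_j)$ for all $j$.*

**Proof** For small $x$ the projection is inactive, so (a) follows from $w\to1$ and Lemma 8(b). For $x$ bounded away from $0$, we also use that $w$ is bounded and that projected points lie on the boundary of $\mathcal X$, where $U$ is bounded.

For (b), first let $\omega\le2$. For $v\in\mathcal B(x)$,
$$\|x-\omega v\|^2<\|x\|^2-\omega(2-\omega)\|v\|^2\le\|x\|^2.\tag{5}$$
Projection does not increase the norm, and $w\ge c$. Hence $U_p=\|x\|^p$ works, by homogeneity and compactness of the sphere.

Now let $\omega>2$. Put $N:=V_p^{1/p}\asymp\|x\|$ and $U_p:=\min(N,r_0)^p$. Since $p<\theta$, we have $\operatorname{sign}(p)(\rho(p)-1)<0$. By (a), $V_p$ satisfies the required inequality on $\{N\le r_0\}$ if $r_0$ is small. Truncation only lowers $\operatorname{sign}(p)V_p(x_1)$, so $U_p$ satisfies it there too. On $\{N>r_0\}$, the function $\operatorname{sign}(p)U_p$ takes its maximum value. From this set, SGD jumps into $\{N\le r_0/2\}$ with probability at least $c$, because $x/\omega\in\mathcal B(x)$ and $w\ge c$. This proves (b).

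For (c), the first $i$ gradients all vanish with probability at least $(1-CM^\alpha/\ell)^{2\ell}\ge c_M$. Now apply the Markov property. □

**Lemma 10** *If $\theta>-\alpha$ and $-\min(\alpha,\sigma)<m<\alpha+\theta$, then $\sup_{n\ge1}\mathbb E\|n^{1/\alpha}x_n\|^m<\infty$.*

**Proof** *Time averages.* Write $y_i:=n^{1/\alpha}x_i$. We first show that for $0<m<\alpha+\theta$,
$$\frac1n\sum_{i=n}^{2n}\mathbb E\|y_i\|^m\le C,\tag{6}$$
uniformly over $n$ and over initial points with $\|y_0\|\ge1$. By Jensen's inequality, it suffices to treat $m=p+\alpha$ for a sequence of values of $p$ increasing to $\theta$.

Suppose $0<p<\theta$, and let $u_i:=\mathbb EU_p(x_i)$. Lemma 9(b) and Jensen's inequality give $u_{i+1}\le u_i-cu_i^{1+\alpha/p}$. Thus $u_{i+1}^{-\alpha/p}\ge u_i^{-\alpha/p}+c$, and $u_n\le Cn^{-p/\alpha}$. Summing Lemma 9(b) gives $\sum_{i\ge n}\mathbb E\|x_i\|^{p+\alpha}\le Cu_n$, which implies (6).

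Next suppose $-\min(\alpha,\sigma)<p'<p<\min(\theta,0)$. Such pairs exist whatever the sign of $\theta$. Let $A:=\frac1n\sum_{i\le2n}\mathbb E\|y_i\|^{p+\alpha}$. Summing Lemma 9(b) gives $\mathbb E\|y_{2n+1}\|^p\ge cA$. Summing Lemma 9(a) gives, for $j\le2n+1$,
$$\mathbb E\|y_j\|^{p'}\le1+\frac Cn\sum_{i\le2n}\mathbb E\|y_i\|^{p'+\alpha}\le C(1+A),$$
since $0<p'+\alpha<p+\alpha$. By Jensen's inequality, $(cA)^{p'/p}\le C(1+A)$. As $p'/p>1$, this forces $A\le C$. This completes the proof of (6). Taking $j=n$ and $p'$ close to $-\min(\alpha,\sigma)$ also proves the lemma for $m\le0$.

*Fixed times.* Let $0<m<m'<\alpha+\theta$. By (6) and Markov's inequality, there is $M_0\geq1$ such that, for every $\ell$ and every initial point, SGD visits $B_{M_0\ell^{-1/\alpha}}$ within $2\ell$ steps with probability at least $1/2$. The time $T$ of the first visit therefore satisfies $\mathbb P(T>n)\le2^{-\lfloor n/(2\ell)\rfloor}$.

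Applying Lemma 9(c) at time $T$ gives
$$\mathbb Eg(x_{n+i})\ge c\,\mathbb E[g(x_n);T\le n]\qquad(g\geq0,\ 0\le i\le\ell).$$
Take $g(x)=\mathbf 1\{n^{1/\alpha}\|x\|>M\}$, average over $i$, and use (6). For large $\ell\le n$, we obtain
$$\mathbb P(\|y_n\|>M)\le C\frac n\ell M^{-m'}+2^{-\lfloor n/(2\ell)\rfloor}.$$
Only $e\le M\le Cn^{1/\alpha}$ matters, since $\mathcal X$ is bounded. For large $n$ we may thus choose $\ell=\lceil n/\log^2M\rceil$. The resulting tail bound $CM^{-m'}\log^2M$ controls the moment of order $m$. □

**Lemma 11** *If $\theta\ne0$, at most one probability measure on $\mathbb R^d_*$ satisfies (3).*

**Proof** *A tilted chain.* Let $\vartheta:=\min(\theta,0)$ and $V:=V_\vartheta$, where $V_0=1$. Since $\rho(\vartheta)=1$,
$$\hat K(x,dy):=K(x,dy)\,V(y)/V(x)$$
is a Markov kernel. It commutes with dilations, is continuous in total variation, and satisfies Lemma 8(c). By (4), it satisfies Lemma 8(a) with exponent $\hat\sigma:=\sigma+\vartheta>0$.

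The function $V_{\vartheta+t}/V\asymp\|x\|^t$ is an eigenfunction of $\hat K$ with eigenvalue $\rho(\vartheta+t)$. Since $\theta\ne0$, this eigenvalue is below $1$ for small $t>0$ and above $1$ for small $t<0$. The first fact shows that the chain $\hat Z$ with kernel $\hat K$ tends to $0$ almost surely.

Let $\tau$ be its entrance time into $B_r$. Uniformly over initial points outside $B_r$,
$$\mathbb P(\|\hat Z_\tau\|\le\delta r)\le C\delta^{\hat\sigma},\qquad \mathbb E\sum_{j<\tau}\frac1{\Lambda(\hat Z_j)}\le Cr^{-\alpha}.\tag{7}$$
The first bound follows by summing Lemma 8(a) for $\hat K$ over the possible values of $\tau$. For the second, take $W:=V_{\vartheta-t}/V$ with $0<t<\min(\alpha,\hat\sigma)$. For every $J$, optional stopping and the first bound give
$$(\rho(\vartheta-t)-1)\,\mathbb E\sum_{j<\tau\wedge J}W(\hat Z_j)\le\mathbb EW(\hat Z_{\tau\wedge J})\le Cr^{-t}.$$
Now use $1/\Lambda\le Cr^{t-\alpha}W$ outside $B_r$.

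*A limit at infinity.* At each visited point $z$, kill the chain with probability $1/(1+\Lambda(z))$ before it jumps. The killing time $\zeta$ is finite almost surely. For $g\in C_c$, define the bounded function
$$h_g(x):=\mathbb E\big[(g/V)(\hat Z_\zeta)\mid\hat Z_0=x\big].$$
It satisfies $(1+\Lambda)h_g=g/V+\Lambda\hat Kh_g$. We claim that $I(g):=\lim_{\|x\|\to\infty}h_g(x)$ exists.

Let $m$ be the limit superior. Choose $r_i\to\infty$ and unit vectors $u_i\to u$ with $h_g(r_iu_i)\to m$. The functions $h_i:=h_g(r_i\,\cdot)$ satisfy $h_i-\hat Kh_i\to0$ locally uniformly on $\mathbb R^d_*$. By continuity in total variation, the functions $\hat Kh_i$ are equicontinuous. A subsequence of $h_i$ therefore converges locally uniformly to a bounded continuous function $h_\infty$ with
$$h_\infty=\hat Kh_\infty,\qquad h_\infty\le m,\qquad h_\infty(u)=m.$$
By Lemma 8(c), $h_\infty=m$ on $B_1\setminus\{0\}$. Thus, for each $\delta>0$, we have $h_g\ge m-\delta$ on the annulus $\{\delta r_i\le\|y\|\le r_i\}$ for large $i$ in the subsequence.

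By (7), a chain started outside $B_{r_i}$ enters this annulus alive with probability at least $1-C(\delta^{\hat\sigma}+r_i^{-\alpha})$. The strong Markov property now gives $\liminf_{\|x\|\to\infty}h_g(x)\ge m$, proving the claim.

The bounds (7) also supply a fixed annulus that every chain started far away enters alive with probability at least $1/2$. The chain is then killed there with probability at least $c$. Hence $I(g_0)>0$ for some nonnegative $g_0\in C_c$.

*Representing a solution.* Let $\mu$ solve (3). Put $\nu:=(1+\Lambda)\mu$ and $Q(x,dy):=\frac{\Lambda(x)}{1+\Lambda(x)}K(x,dy)$, so that $\nu Q=\nu$. Choose $r$ so large that $B_r$ contains the supports of $g$ and $g_0$. Write measures and kernels in blocks, with index $1$ for $B_r\setminus\{0\}$ and index $2$ for its complement in $\mathbb R^d_*$.

Iterating $\nu_2=\nu_1Q_{12}+\nu_2Q_{22}$ shows that
$$\chi:=\nu_2-\nu_1Q_{12}\sum_{j\ge0}Q_{22}^j$$
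is a nonnegative measure. The subtraction is valid because $\nu$ is finite on bounded sets. Substituting into $\nu_1=\nu_1Q_{11}+\nu_2Q_{21}$ gives
$$\nu_1=\nu_1\Gamma+\chi Q_{21},\qquad \Gamma:=Q_{11}+Q_{12}\sum_{j\ge0}Q_{22}^jQ_{21}.$$
Here $\Gamma$ is the kernel of first returns to $B_r$, and $\Gamma1\le\sup_{B_r}\frac\Lambda{1+\Lambda}<1$. Since $\nu_1$ is finite, $\nu_1=\chi Q_{21}\sum_j\Gamma^j$. As $g$ vanishes outside $B_r$, summing it over return times is the same as summing over all times. Therefore
$$\mu(g)=\chi Q_{21}\Big(\sum_j\Gamma^j\frac g{1+\Lambda}\Big)=\chi Q_{21}\Big(\sum_jQ^j\frac g{1+\Lambda}\Big)=\chi Q_{21}(Vh_g).$$

The measure $V\cdot(\chi Q_{21})$ is a nonnegative mixture of the measures $\hat K(x,\cdot\cap B_r)$ with $\|x\|>r$. Each of these puts at most a fraction $C\delta^{\hat\sigma}$ of its mass in $B_{\delta r}$. Since $\chi Q_{21}\le\nu_1$ and $V$ is bounded on annuli, the total mass $c_r$ of the mixture is finite. The fraction of this mass in any fixed ball tends to $0$ as $r\to\infty$. Hence
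$$\mu(g)=c_r\,(I(g)+o(1)).$$
Taking $g=g_0$ shows that $c_r$ converges. Thus $\mu$ is a scalar multiple of $I$, and the scalar is fixed by $\mu$ having total mass one. □

#### A.1.1. Proof of supporting Lemma 3

This proof uses only Lemma 8. Identify the $p$-homogeneous functions with the continuous functions on the unit sphere. By Lemma 8(b) and the Arzelà–Ascoli theorem, $K$ acts on this space as a compact positive operator. Its spectral radius is positive because $K\|\cdot\|^p\ge c\|\cdot\|^p$.

The Krein–Rutman theorem [15] states that a compact positive operator on such a space, with positive spectral radius, has a nonzero nonnegative eigenfunction for that radius. Call it $V_p$. By Lemma 8(c), it is strictly positive. Hence $V_p\asymp\|x\|^p$, and its eigenvalue is $\rho(p)$. Iteration also shows that every positive $p$-homogeneous $U$ satisfies
$$\min_{\|u\|=1}\frac{KU(u)}{U(u)}\le\rho(p)\le\max_{\|u\|=1}\frac{KU(u)}{U(u)}.\tag{8}$$

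Take $U=V_p^tV_{p'}^{1-t}$ with $p\ne p'$ and $0<t<1$. Hölder's inequality gives $KU<\rho(p)^t\rho(p')^{1-t}U$. It is strict because $V_p/V_{p'}$ is not constant on any open set. By (8), $\log\rho$ is strictly convex. Since $\rho(0)=1$, the function $p^{-1}\log\rho(p)$ is strictly increasing, and it is continuous away from $0$.

If $\omega\le2$, then (5) and (8) show that this function is always negative, so $\theta=\infty$. If $\omega>2$, the density of $K(u,\cdot)$ is bounded below, uniformly over unit $u$, near the origin and near $-\frac\omega2u$. The latter point has norm greater than $1$. By (8), $\rho(p)\to\infty$ both as $p\downarrow-d$ and as $p\to\infty$. The sign therefore changes at a unique $\theta\in(-d,\infty)$.

Finally, for $U=\|\cdot\|^2$, (2) gives
$$\Lambda\,(KU-U)=-2\omega\kappa\bar f+\omega^2\int\|v\|^2q(\cdot,v)\,dv\le-2\omega(\kappa-\omega)\bar f,$$
with equality if $\|F'\|^2=2F$. The last two claims follow from (8). □

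### A.2. Proof of result

**Exponential times** For real $N\to\infty$, let $\tau:=\lfloor N\mathsf e\rfloor$, and let $\mu_N$ be the law of $N^{1/\alpha}x_\tau$. By Lemma 10, these laws are tight in $\mathbb R^d_*$. They also have bounded moments of every order $0<m<\alpha+\min(\theta,0)$, because $\mathbb E[\mathsf e^{-m/\alpha}]<\infty$.

Fix $g\in C_c$ and put $g_N:=g(N^{1/\alpha}\,\cdot)$. Since $\tau$ is geometric,
$$\mathbb Eg_N(x_\tau)=g_N(x_0)+(e^{1/N}-1)^{-1}\,\mathbb E\,Lg_N(x_\tau).$$
The first term on the right vanishes for large $N$. By Definition 2,
$$N\,Lg_N(N^{-1/\alpha}y)\to\Lambda(y)(Kg-g)(y)$$
locally uniformly in $y\ne0$.

For large $N$, the function $g_N$ vanishes on the boundary of $\mathcal X$. Lemma 8(a) therefore bounds the absolute value of the left side by $C(1+\|y\|^{(\alpha-\sigma)_+})$. This bound is uniformly integrable under $\mu_N$, because $(\alpha-\sigma)_+<\alpha+\min(\theta,0)$. Every limit point $\mu$ thus satisfies $\mu(g)=\mu(\Lambda(Kg-g))$, which is (3). By Lemma 11, $\mu_N$ converges weakly to the unique solution $\mu$.

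**Fixed times** Fix a nonnegative $g\in C_c$, and let $G_N(t):=\mathbb Eg(N^{1/\alpha}x_{\lfloor Nt\rfloor})$. For every $\lambda>0$,
$$\int_0^\infty\lambda e^{-\lambda t}G_N(t)\,dt=\int g(\lambda^{1/\alpha}y)\,\mu_{N/\lambda}(dy)\to\int g(\lambda^{1/\alpha}y)\,\mu(dy).$$
The functions $G_N$ are uniformly bounded, and exponentials span a dense subspace of $L^1(0,\infty)$. Hence $\int_a^bG_N(t)\,dt/t$ converges for all $0<a<b$, to a limit determined by $\mu$.

Define $H(t):=\mathbb Eg(t^{1/\alpha}x_{\lfloor t\rfloor})$. The map $t\mapsto g(t^{1/\alpha}\,\cdot)$ is continuous in the uniform norm. Approximating it by a step function on $[a,b]$ shows that $\int_{Na}^{Nb}H(t)\,dt/t$ also converges. Its limit is nonnegative, additive over intervals, and depends only on $b/a$. It therefore equals $c_g\log(b/a)$ for a number $c_g$ determined by $\mu$.

Let $t\le t'\le(1+\varepsilon)t$. On the event $g(t^{1/\alpha}x_{\lfloor t\rfloor})\ne0$, SGD moves between times $\lfloor t\rfloor$ and $\lfloor t'\rfloor$ with conditional probability at most $C(\varepsilon+1/t)$. Consequently,
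$$H(t')\ge H(t)-\delta(\varepsilon)-C/t,\qquad\text{where }\delta(\varepsilon)\to0\text{ as }\varepsilon\to0.$$
Averaging over $[t,(1+\varepsilon)t]$ and letting $\varepsilon\to0$ gives $\limsup H\le c_g$. Averaging over $[t/(1+\varepsilon),t]$ likewise gives $\liminf H\ge c_g$.

Thus $H(t)\to c_g$. With tightness in $\mathbb R^d_*$, this proves $n^{1/\alpha}x_n\xrightarrow{d}Y$, with a law determined by $\mu$. Conditioning on $\mathsf e$ shows that $\mathsf e^{-1/\alpha}Y$ has law $\mu$.

**Moments** By Lemma 10, $\|n^{1/\alpha}x_n\|^m$ is uniformly integrable whenever $-\min(\alpha,\sigma)<m<\alpha+\theta$. All these moments therefore converge.

Let $U$ be $p$-homogeneous, where $-\min(\alpha,\sigma)<p<\theta$ and $p\neq0$. Multiply
$$\mathbb EU(x_{2n})-\mathbb EU(x_n)=\sum_{i=n}^{2n-1}\mathbb E\,LU(x_i)$$
by $n^{p/\alpha}$, and pass to the limit using Lemma 9(a). Since $\int_1^2t^{-1-p/\alpha}dt=\frac\alpha p(1-2^{-p/\alpha})$, we obtain
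$$\frac p\alpha\,\mathbb EU(Y)=\mathbb E\big[\Lambda(Y)(U-KU)(Y)\big].\tag{9}$$

If $\theta$ is finite, apply (9) to $U=V_\theta^{p/\theta}$ and let $p\uparrow\theta$. Because $KV_\theta=V_\theta$, (4) gives $|U-KU|\le\varepsilon_p\|\cdot\|^p$ with $\varepsilon_p\to0$. The absolute value of the left side of (9) stays away from zero, by Fatou's lemma and $\theta\ne0$. Hence $\mathbb E\|Y\|^{\alpha+p}\to\infty$, and so $\mathbb E\|Y\|^{\alpha+\theta}=\infty$. □

## Appendix B. Proof of Theorem 5

**Part 1** Here $\kappa<\alpha+\theta$, so the claim follows from (2), Theorem 4 and Lemma 10.

**Part 2** Here $\kappa\ge\alpha+\theta$, so $\mathbb E\bar f(Y)=\infty$. Fatou's lemma gives the first claim. For every $0<m<\alpha+\theta$, we have $f\le C\|\cdot\|^m$ on $\mathcal X$. Lemma 10 thus gives $\mathbb Ef(x_n)\le Cn^{-m/\alpha}$.

For the matching lower bound, take $p\in(\theta,\alpha+\theta)$ with the same sign as $\theta$, and put $W:=\operatorname{sign}(p)V_p$. By Lemmas 3 and 9(a), $LW\ge0$ near the origin. Hence $LW\ge-Cf$ on $\mathcal X\setminus\{0\}$. Convergence of moments gives
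$$n^{p/\alpha}\,\mathbb E[W(x_n)-W(x_{2n})]\to|1-2^{-p/\alpha}|\;\mathbb EV_p(Y)>0.$$
By uniform integrability, we can choose $M$ so large that the event $\mathcal E:=\{\|x_n\|\le Mn^{-1/\alpha}\}$ satisfies, for large $n$,
$$cn^{-p/\alpha}\le\mathbb E[W(x_n)-W(x_{2n});\mathcal E]\le C\sum_{i=n}^{2n-1}\mathbb E[f(x_i);\mathcal E].$$
One term of this sum is at least $cn^{-1-p/\alpha}$. Lemma 9(c), applied at time $n$, transfers this lower bound to both $\mathbb Ef(x_{2n})$ and $\mathbb Ef(x_{2n+1})$. Now let $p\downarrow\theta$.

**Part 3** Since $\theta<-\alpha<0$, we have $\rho(-\alpha)<1$. Lemma 9(a) gives $LV_{-\alpha}\le-c+Cf$. Summing and using $V_{-\alpha}\ge0$ yields
$$C\sum_{i<n}\mathbb Ef(x_i)\ge cn-V_{-\alpha}(x_0).$$

**Part 4** If $0<p<\theta$, then $U_p(x_n)$ is a nonnegative supermartingale whose mean tends to zero. Hence $x_n\to0$ almost surely.

If $\theta<p<0$, then $LV_p\le-c\|x\|^{p+\alpha}$ on some punctured ball $B_{r_0}\setminus\{0\}$. Start at any fixed time and stop on leaving this ball. The stopped process $V_p(x_n)+c\sum_{i<n}\|x_i\|^{p+\alpha}$ is a nonnegative supermartingale, so it is almost surely bounded. On the event that SGD never leaves, we would have both $\inf_n\|x_n\|>0$ and $\sum_n\|x_n\|^{p+\alpha}<\infty$. This is impossible in a bounded domain. Hence SGD lies outside $B_{r_0}$ infinitely often, and (2) finishes the proof. □

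## Appendix C. Proof of Corollary 6

Start the tangent chain at a unit vector $u$. Then $(a,\xi)$ has density proportional to $\xi^{\alpha-1}$ on $0<\xi<\langle a,u\rangle$. The variables $A:=\langle a,u\rangle^2$ and $R:=1-\xi/\langle a,u\rangle$ are therefore independent with the stated laws. The factor $J:=\|Z_1\|$ satisfies
$$J^2=1-\omega AR(2-\omega R).$$
Its law does not depend on $u$, so $\rho(p)=\mathbb EJ^p$.

**The range of $\theta$** Fix a nonzero $p>-d$. The formula for $q$ in Example 1 shows that, for $\omega\ge2$, the density of $Z_1$ on $B_{1/4}$ is at most $C/\omega$. Thus $\mathbb EJ^p$ is continuous in $\omega\ge2$. As $\omega\to\infty$, we have $J\to\infty$ almost surely. So $\mathbb EJ^p$ tends to $\infty$ if $p>0$, and to $0$ if $p<0$. At $\omega=2$ it lies on the other side of $1$, since $J<1$. Hence some $\omega$ gives $\rho(p)=1$, which means $\theta=p$.

**High dimension** Fix $\omega<\kappa$ and let $W:=\Lambda(Y)$. The function $\Lambda$ is a multiple of $\|\cdot\|^\alpha$. Identity (9) and its limit as $t\downarrow0$ give
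$$\mathbb EW^{t+1}=\frac{t\,\mathbb EW^t}{1-\mathbb EJ^{\alpha t}}\quad(0<\alpha t<\theta),\qquad \mathbb EW=\frac1{\alpha\,\mathbb E\log(1/J)}.\tag{10}$$
The Beta moments are $\mathbb EA=\frac{\alpha+1}{\alpha+d}$, $\mathbb ER=\frac1{\alpha+1}$ and $\mathbb ER^2=\frac2{(\alpha+1)\kappa}$. Thus
$$1-\mathbb EJ^2=\frac{2\omega(\kappa-\omega)}{\kappa(\alpha+d)}.$$
Moreover, $|1-J^2|\le CA$, $J^2\ge1-A$, and $\mathbb E[A^2/(1-A)]=O(d^{-2})$, with constants independent of $d$. A Taylor expansion around $J^2=1$ therefore gives, for each fixed $p>0$,
$$\frac{1-\mathbb EJ^p}p\sim\mathbb E\log(1/J)\sim\frac{\omega(\kappa-\omega)}{\kappa d}.$$
In particular, $\theta\to\infty$ as $d\to\infty$. With $w_d:=\kappa d/(\alpha\omega(\kappa-\omega))$, (10) gives $\mathbb E(W/w_d)^j\to1$ for every positive integer $j$. Hence $W/w_d\to1$ in $L^p$ for every finite $p\geq1$.

Finally, $\bar f$ is a multiple of $\Lambda^{\kappa/\alpha}$, with a factor independent of $\omega$. So $C_\omega$ equals this factor times $(1+o(1))w_d^{\kappa/\alpha}$. Taking the ratio with $\omega=1$ proves the claim. □

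## Appendix D. Proof of Proposition 7

Let $r:=c_0n^{-1/\alpha}$, and fix $h$ with $\|h\|=r$. Call a sample *near* if its loss does not vanish identically on $B_{2r}$. By convexity, such a loss is positive, and so has nonzero gradient, at one of the $2d$ points $\pm2\sqrt d\,re_i$. A sample is therefore near with probability at most $Cr^\alpha$. This is at most $1/(2n)$ if $c_0$ is small.

Define the second problem by replacing each near loss with $F(\cdot-h;s)$. Its objective $\tilde f$ vanishes at $h$. If $\|x-h\|\le2r$, then
$$\tilde f(x)\ge f(x-h)\ge c\|x-h\|^\kappa.$$
For any fixed $M$, convexity extends this bound to $\|x-h\|\le Mr$, with a smaller constant. If $M$ is large and $\|x-h\|>Mr$, then $F(x;s)\le\|x\|^2/2$ gives
$$\tilde f(x)\ge f(x)-Cr^\alpha\|x\|^2\ge c\|x-h\|^\kappa.$$
Thus the second problem has $\kappa$-growth with a constant independent of $n$.

The laws of $n$ samples from the two problems differ by at most $1/2$ in total variation, and their minimizers are $r$ apart. On one of the problems, any estimator therefore lies at distance at least $r/2$ from the minimizer with probability at least $1/4$. On that event its loss is at least $cr^\kappa$. □
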